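# Beyond the Single Cluster: Scaling Laws and Exact Recovery for Hierarchical Exemplar Clustering of Smooth Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical Affinity Propagation (Hi-AP) clusters small blocks of data, then recursively clusters their exemplars. For one spherical cluster, Zhang et al. (2009) found its loss negligible except in dimension $d=2$. This paper treats any fixed number $K$ of possibly overlapping clusters. The depth is fixed and each clustering step is taken to be exact. The $N$ items are drawn independently from a smooth, rapidly decaying density with a unique, regular $K$-means optimum.

Firstly, the limit law of the exemplars is obtained in every dimension. Secondly, two losses are identified for $d\ge3$: overlap costs a constant factor, and an explicit drift, whenever it is nonzero, costs a power of $N$ from three levels on. Thirdly, for $d\ge2$ a modified hierarchy returns the optimal exemplars with probability tending to one, in one pass and $O(N)$ operations. Forwarding $K$ items per node suffices when $d\ge3$, and no bounded number suffices uniformly over translations when $d=2$.

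**Categories and Subject Descriptors:** I.5.3 [Pattern Recognition]: Clustering

**General Terms:** Algorithms, Theory

**Keywords:** Affinity Propagation, $K$-medoids, Divide-and-Conquer

## 1. INTRODUCTION

Summarizing a dataset by a few of its own items, called *exemplars*, gives a model that users can read directly. Affinity Propagation (AP) [2] searches for such a summary at quadratic cost. Hi-AP [11] lowers this cost with a Divide-and-Conquer scheme in the style of [4]: with $h$ levels of clustering, it needs $N^{1+1/h}$ operations up to logarithms.

The accuracy of Hi-AP is described by Proposition 2.2 of [11], for one exemplar and a spherical distribution. The rescaled exemplar is Gaussian for $d=1$ and has a Weibull radius for $d\ge3$, whatever the depth. For $d=2$ its variance doubles at each level. Furtlehner, Sebag and Zhang [3] add finite-size corrections, and apply the one-cluster law to mixtures assumed to be well separated. Neither work analyzes interacting clusters or the displacement of the center from one level to the next.

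Three results are proved here, at fixed depth and under the model and hypotheses of Section 2.1.

Firstly, the scaling law is extended to $K$ exemplars, with no symmetry and no separation (Proposition 2.1).

Secondly, the distortion regret is determined for $d\ge3$, and the conclusion drawn from one spherical cluster fails in general. A cluster that touches another one loses a fixed fraction of its best candidates at the first level (Proposition 2.2). The first level also creates a drift that later levels never correct (Proposition 2.3). When this drift is nonzero and $h\ge3$, the regret exceeds that of AP by a factor of order $N^{(2/d)(1-2/h)}$.

Thirdly, for $d\ge2$ all of these losses can be removed, including the one found in [11] for $d=2$, at linear cost (Proposition 3.1). Dimension two remains critical in a sense that does not depend on the algorithm (Proposition 3.2).

Section 2 analyzes Hi-AP. Section 3 presents the lossless hierarchy and compares it with earlier work, and Section 4 lists the limitations. The longer proofs are in the appendix.

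## 2. HIERARCHICAL CLUSTERING WITH K EXEMPLARS

This section fixes the model, states the scaling law, and derives the regret.

### 2.1 The Model

Let $X_1,X_2,\dots$ be independent with law $P$ and density $f$ on $\mathbb R^d$, and let $P_n$ be the empirical law of $n$ of them. For a tuple $c=(c_1,\dots,c_K)\in\mathbb R^{dK}$ with Voronoi cells $V_k(c)$, set
$$\ell(x,c)=\min_k|x-c_k|^2,\qquad W_n(c)=P_n\ell(\cdot,c),\qquad W(c)=P\ell(\cdot,c),\qquad p_k(c)=P(V_k(c)).$$
The integers $d,K,h$ are fixed. **Every statement below assumes the following.**

- **(H1)** $f$ is a Schwartz function, for instance a finite Gaussian mixture or a smooth density with compact support.
- **(H2)** Up to relabeling, $W$ has a unique minimizer $\mu$, and $f_k:=f(\mu_k)>0$ for all $k$.
- **(H3)** $W$ and the $p_k(\cdot)$ are smooth near $\mu$, and $H=\nabla^2W(\mu)$ is positive definite.

Uniqueness and a definite Hessian are the usual conditions of Pollard [7]. The smoothness in (H3) is automatic if the $\mu_k$ are affinely independent, since the cells are then fixed sets in affine coordinates that depend smoothly on $c$. Write $p_k=p_k(\mu)$ and $Q(u)=\frac12u^THu$.

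As in the distortion analysis of [11], a call to AP is modeled by the optimum it aims at. It returns $K$ input points of least weighted distortion, each carrying the fraction of the input weight that lies in its cell. Ties are broken lexicographically, and outputs are labeled in the order closest to $\mu$.

Let $N=M^h$. In Hi-AP, each leaf (level 1) clusters $M$ items of equal weight. Each node of level $j+1$ clusters the $KM$ weighted outputs of $M$ nodes of level $j$. A node of level $j$ outputs exemplars $Y^{(j)}$ and weights $w^{(j)}$, with weighted mean
$$m^{(j)}_k=\mathbb E\big[w^{(j)}_kY^{(j)}_k\big]\big/\,\mathbb E\,w^{(j)}_k .$$
The reference solution $Y^*$ is the output of AP on all $N$ items. Limits are taken as $M\to\infty$.

### 2.2 The Scaling Law

Set $a_n=n^{-1/\max(d,2)}$ and $g(x,c)=\big(2(c_k-x)\mathbf 1\{x\in V_k(c)\}\big)_k$. Let $Z\sim\mathcal N(0,H^{-1}JH^{-1})$, where $J=\operatorname{Cov}g(X_1,\mu)$. Let $\Pi_1,\dots,\Pi_K$ be Poisson processes on $\mathbb R^d$ with intensities $f_1,\dots,f_K$. All these objects are independent. With $\Pi=\Pi_1\times\dots\times\Pi_K$, define
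$$U=Z\ \ (d=1),\qquad U=\operatorname*{argmin}_{u\in\Pi}Q(u-Z)\ \ (d=2),\qquad U=\operatorname*{argmin}_{u\in\Pi}Q(u)\ \ (d\ge3).$$
This is the limit law for a single call to AP (Lemma A.3). It follows from Pollard's quadratic expansion and the classical Poisson approximation, and no novelty is claimed for it.

For $d\ge2$, let $\theta_k(y)$ be the probability that an extra point $y$, inserted in $\Pi_k$, is used by the minimizer. The *survival probability* is $\theta_k=\theta_k(0)$.

**PROPOSITION 2.1.** *For $h\ge2$, the vector $(Y^{(h)}-m^{(h)})/a_N$ converges in law, with all its moments, to the following vector $U^{(h)}$.*

- *If $d=1$, $U^{(h)}$ has the law of $Z$.*
- *If $d=2$, $U^{(h)}\sim\mathcal N(0,\Sigma^{(h)})$, where $\Sigma^{(1)}=\operatorname{Cov}U$, $\rho_k^{(1)}=\theta_kf_k$, and*
$$\Sigma^{(j+1)}=\Sigma^{(j)}+\operatorname{diag}_k\Big(\frac{I_2}{2\pi\rho^{(j)}_k}\Big),\qquad \rho^{(j+1)}_k=\frac1{2\pi\sqrt{\det\Sigma^{(j+1)}_{kk}}}.$$
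- *If $d\ge3$, the $K$ components of $U^{(h)}$ are independent, with densities*
$$\theta_kf_k\exp\big(-\theta_kf_k\,\omega_d|y|^d\big),$$
*where $\omega_d$ is the volume of the unit ball.*

*Moreover $m^{(1)}=\mu+o(a_M)$ and $m^{(h)}=m^{(1)}+o(a_M^2)$.*

The proof is in Appendix B. For $K=1$ and spherical $f$, symmetry gives $m^{(h)}=\mu$, and the three regimes of [11] are recovered.

### 2.3 The Cost of Overlap and Drift

For $d\ge3$, the limit law is that of the nearest item in a dataset thinned by the factor $\theta_k$.

**PROPOSITION 2.2.** *Let $d\ge3$. Then $\theta_k=1$ if and only if $f$ vanishes on the boundary of $V_k(\mu)$.*

PROOF. Let $F_{kl}$ be the common face of cells $k\ne l$. Differentiating $\nabla_kW(c)=2\int_{V_k(c)}(c_k-x)f(x)\,dx$ in $c_l$, as in [7], gives
$$H_{kl}=\frac2{|\mu_k-\mu_l|}\int_{F_{kl}}(x-\mu_k)(x-\mu_l)^Tf\,d\sigma .$$
For the unit normal $e$ to the face, $e^TH_{kl}e=-\frac12|\mu_k-\mu_l|\int_{F_{kl}}f\,d\sigma$. Hence $f$ vanishes on the boundary exactly when $H_{kl}=0$ for all $l\ne k$. In that case $u_k=0$ is always the best choice, so $\theta_k=1$.

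Otherwise there is a $u$ for which replacing $u_k$ by $0$ strictly increases $Q$. With positive probability, every $\Pi_l$ has exactly one point in a very large ball, and this point is very close to $u_l$. The inserted origin is then rejected. ∎

The centering $m^{(h)}$ matters even more. Let $\gamma_k=\nabla\log f(\mu_k)$ and $T[u,u]=\frac{d^2}{dt^2}\nabla W(\mu+tu)\big|_{t=0}$. Define $b,\beta\in\mathbb R^{dK}$ by
$$(Hb)_k=\mathbb E\Big[(\gamma_k\cdot U_k)(HU)_k-\tfrac12T[U,U]_k\Big],\qquad \beta_k=b_k+\mathbb E\big[(\nabla\log p_k(\mu)\cdot U)\,U_k\big].\tag{1}$$
The three terms come from the slope of the density, the asymmetry of the distortion, and the correlation between an exemplar and its weight.

**PROPOSITION 2.3.** *Let $d\ge3$. For every $h\ge1$,*
$$m^{(h)}=\mu+M^{-2/d}\big(\beta+o(1)\big).$$
*Furthermore, there is a smooth compactly supported $\psi$ such that, for all small $t\neq0$, the density $f+t\psi$ satisfies (H1)–(H3) and has $\beta\ne0$.*

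The proof is in Appendix C. For $K=1$, formula (1) reduces to
$$\beta=\frac{\Gamma(1+2/d)}{d\,(\omega_df_1)^{2/d}}\,\nabla\log f(\mu).$$

Define the regret $\mathcal R(c)=W_N(c)-\min_{\mathbb R^{dK}}W_N$. For $K=1$, this is the squared distance to the center of mass studied in [11].

**COROLLARY 2.4.** *Let $d\ge3$. Then $N^{2/d}\mathcal R(Y^*)\Rightarrow Q(U)$, whereas*
$$N^{2/d}\,\mathcal R(Y^{(2)})\Rightarrow Q(\beta+U^{(2)})\quad(h=2),\qquad N^{4/(hd)}\,\mathcal R(Y^{(h)})\Rightarrow Q(\beta)\quad(h\ge3).$$
*Moreover $\mathbb E\,Q(\beta+U^{(2)})\ge Q(\beta)+\mathbb E\,Q(U)$. The inequality is strict if $f$ is positive somewhere on a cell boundary.*

PROOF. By Lemma A.1 and (3) below, any random $c$ tending to $\mu$ in probability satisfies
$$\mathcal R(c)=Q(c-\mu)(1+o_P(1))+O_P\big(N^{-1/2}|c-\mu|+N^{-1}\big).$$
Since $N^{-1/2}=o(N^{-1/d})$, the limits follow from Lemma A.3 and Propositions 2.1 and 2.3.

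To compare the means, keep each point of $\Pi_k$ with probability $\theta_k$, and take the remaining point nearest to $0$. This realizes the centered vector $U^{(2)}$ as an element of $\Pi$, so $Q(U^{(2)})\ge Q(U)$. The inequality is strict when $U_k$ is deleted, which has probability $1-\theta_k$. ∎

Thus, when $d\ge3$ and $\beta\ne0$, Hi-AP matches the order of AP's regret only for $h\le2$, that is, at a cost of at least $N^{3/2}$.

## 3. A LOSSLESS HIERARCHY

This section modifies the hierarchy so that it finds $Y^*$ itself for $d\ge2$, then shows what remains special about $d=2$.

### 3.1 Merging Distortion Tables

Averaging exemplars preserves their bias. In contrast, averaging distortion values at a common tuple is exact. Each node therefore forwards a small table of such values, taken on a shared lattice. Set
$$s=\lceil M^{1/(K+1)}\rceil,\qquad\varepsilon=s^{-1/(2d)},\qquad\nu=hd(K+1)+1 .$$

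**Algorithm 1** (with an integer parameter $r$)

1. *At a leaf.* Find the optimal exemplars of the first $s$ items by enumeration, and call them the pilot $\pi$. Tabulate the distortion of the block at the points of $\varepsilon\mathbb Z^{dK}$ within sup-distance $(\nu+1)\varepsilon$ of $\pi$. The pool is the whole block.
2. *At an inner node.* Take the first child's pilot as $\pi$, and relabel each child so that its pilot is closest to $\pi$. Average the tables on their common lattice points. The pool consists of the items retained by the children.
3. *At every node.* Interpolate the table on $\varepsilon(\lfloor\pi/\varepsilon\rfloor+\{0,\dots,\nu\}^{dK})$ by a polynomial $\widehat W$ of degree at most $\nu$ in each variable. Starting from $\pi$, apply $c\mapsto c-\nabla^2\widehat W(\pi)^{-1}\nabla\widehat W(c)$ a total of $\lceil\log N\rceil$ times to get $\hat c$. If the matrix is singular, set $\hat c=\pi$.
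4. *Below the root.* For each $k$, retain the $r$ pool items nearest to $\hat c_k$. Forward them with the pilot and the table.
5. *At the root.* Retain items in the same way, with $\lceil\log N\rceil$ in place of $r$. Among the tuples of retained items within $\varepsilon/2$ of $\pi$, return one that minimizes $\widehat W$.

The algorithm reports failure if a table entry is missing or if step 5 has no admissible tuple.

### 3.2 Exact Recovery

**PROPOSITION 3.1.** *Let $d\ge2$ and $h\ge2$. Take $r=1$ if $d\ge3$. If $d=2$, let $r\to\infty$ arbitrarily slowly, with $r\le\log N$. Then Algorithm 1 returns $Y^*$ with probability tending to one, uniformly over the translates of $f$. It makes one pass, performs $O(N)$ operations on real numbers, and stores $O(rN^{1/h})$ numbers. Each node forwards at most $Kr$ items and $O(1)$ other numbers.*

PROOF. The notation and lemmas of Appendix A are used. The position of the lattice plays no role below, which gives uniformity over translates.

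*Cost.* With linear-time selection, a leaf costs $O(s^{K+1}+M)=O(M)$. Each of the $O(N/M^2)$ inner nodes costs $O(rM)$, and the final search costs $O(\log^KN)$. A depth-first traversal stores $O(rM)$ numbers.

*The tables are exact.* We have $a_s=\varepsilon^2$. By Lemma A.1 and a union bound, with overwhelming probability all pilots are within $\varepsilon/8$ of $\mu$, after relabeling. Then every required table entry exists. At a node covering $n$ items, it equals the value of their distortion $W_n$.

*Interpolation.* Fix such a node, and denote interpolation by $\mathcal I$. Let $A_n$ be the Taylor polynomial of $W$ of degree $\nu$ at $\mu$, plus the affine function $(W_n-W)(\mu)+G_n(\mu)\cdot(c-\mu)$. The remainder $R_n=W_n-A_n$ vanishes at $\mu$. By (3), on a ball $B(\mu,C\varepsilon)$ containing the interpolation points, it has Lipschitz constant at most
$$L_n=C\varepsilon^\nu+D_n(C\varepsilon)=o_P(n^{-1/2}).$$
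Now $\widehat W=A_n+\mathcal IR_n$. Rescaling the Lagrange basis shows that $|\nabla\mathcal IR_n|\le CL_n$ and $\|\nabla^2\mathcal IR_n\|\le CL_n/\varepsilon$ on $B(\mu,\varepsilon)$. Since $n^{-1/2}=o(\varepsilon)$, on that ball
$$\widehat W-W_n\text{ is }CL_n\text{-Lipschitz},\qquad\nabla^2\widehat W=H+o_P(1)\text{ uniformly},\qquad\nabla\widehat W(\mu)=O_P(n^{-1/2}).\tag{2}$$
With probability tending to one, the map of step 3 is therefore $\frac14$-Lipschitz on the ball and sends the ball into itself. It moves $\mu$ by $O_P(n^{-1/2})$, so $|\hat c-\mu|=O_P(n^{-1/2})$. By Lemma A.1, this remains true, uniformly, when one item is frozen near some $\mu_k$.

*Good candidates survive.* Fix $R$, and freeze one item at $x\in B(\mu_k,Ra_N)$. An ancestor covering $n$ items can drop it only if at least $r$ of its other items lie in $B(\mu_k,2|\hat c_k-\mu_k|+Ra_N)$. At the root, $r$ is replaced by $\lceil\log N\rceil$.

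For fixed $R'$, the expected number of other items in $B(\mu_k,R'n^{-1/2}+Ra_N)$ is $O(n^{1-d/2}+n/N)$. This is always bounded, and it tends to zero below the root if $d\ge3$. By Markov's inequality at each of the $h$ ancestors, the item is dropped with probability $o(1)$, uniformly in $x$ and in its index.

The expected number of items in $B(\mu_k,Ra_N)$ is $O(1)$. Hence, with probability tending to one, all of them are retained at the root. Since $|Y^*-\mu|=O_P(a_N)$ and $a_N=o(\varepsilon)$, the tuple $Y^*$ is admissible in step 5 with probability tending to one.

*The last choice is correct.* On that event, (2) shows that the output $\widehat Y$ satisfies
$$W_N(\widehat Y)\le W_N(Y^*)+CL_N|\widehat Y-Y^*|.$$
By (4), $|\widehat Y-\mu|=O_P(a_N)$, so the excess is $o_P(a_N^2)$. Lemma A.3(a) then forces $\widehat Y=Y^*$ with probability tending to one. ∎

### 3.3 Why Dimension Two Remains Critical

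**PROPOSITION 3.2.** *Let $d=2$, $h\ge2$, and fix $r$. Suppose that each leaf retains at most $r$ items of its block by a common rule, which may be randomized and may depend on $f$ and $M$. Let $\mathbb P_t$ refer to data with density $f(\cdot-t)$. Then*
$$\liminf_{M\to\infty}\ \sup_t\ \mathbb P_t(\text{some exemplar of }Y^*\text{ is dropped by its leaf})>0 .$$

PROOF. After shuffling each block, the rule may be assumed symmetric. Let $\kappa_t(x)=\mathbb P_t(X_1\text{ is dropped}\mid X_1=x)$. Choose $A$ with $\pi A^2f_1>r$. For $|\tau|\le A$ and $|y|\le1$, put
$$t=\tau/\sqrt M,\qquad x=\mu_1+t+y/\sqrt N .$$
Given $X_1=x$, Lemma A.3(b) shows that the event $\{Y^*_1=X_1\}$ has probability $\theta_1(y)+o(1)$. It also shows that, up to probability $o(1)$, this event is determined by the other leaves. By translation equivariance, these errors do not depend on $t$. Summing over the $N$ items,
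$$\mathbb P_t(Y_1^*\text{ is dropped by its leaf})\ge f_1\int_{|y|\le1}\theta_1(y)\,\kappa_t(x)\,dy-o(1).$$

Suppose the claim fails. Since $\theta_1(y)>0$, along a subsequence $\kappa_t(x)\to0$ for almost every $(\tau,y)$.

By (6), the location family is differentiable in quadratic mean. For such a family, the laws of $M-1$ observations at the parameters $0$ and $\tau/\sqrt M$ are mutually contiguous [9, Theorem 7.2 and Example 6.5]. Hence $\kappa_0(x)\to0$ for almost every $(\tau,y)$.

Fix a $y$ for which this holds for almost every $\tau$. Under $\mathbb P_0$, the expected number of items retained by a leaf is
$$M\int f\,(1-\kappa_0)\ \ge\ \int_{|\tau|\le A}f(x)\big(1-\kappa_0(x)\big)\,d\tau\ \longrightarrow\ \pi A^2f_1>r ,$$
which is a contradiction. ∎

### 3.4 Discussion

Guha et al. [4] give worst-case guarantees for Divide-and-Conquer clustering, with a constant factor lost per level. These need no distributional assumption, but do not resolve differences of order $N^{-2/d}$. Arias-Castro and Jiang [1] prove the consistency of $K$-medoids without a hierarchy.

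It is well known that averaging local estimators reduces their variance and leaves their bias; see Zhang, Duchi and Wainwright [12]. For smooth losses, that bias is $O(1/M)$. The larger order $M^{-2/d}$ found here comes from requiring the centers to be data items.

The idea of transmitting information about the loss on a common grid around a local pilot is used by Salehkaleybar, Sharifnassab and Golestani [8], for smooth convex losses and a continuous parameter. In Proposition 3.1 the loss is neither smooth nor convex. The target is also a specific tuple of items, which must survive every pruning step.

## 4. DISCUSSION AND PERSPECTIVES

Under (H1)–(H3), the absence of loss found in [11] for $d\ge3$ does not survive overlap between clusters or a nonzero drift. For $d\ge2$, a table of constant size and a few items per node restore the exact optimum.

Several limitations remain. Hypothesis (H1) is stronger than the finite variance assumed in [11]. The message-passing dynamics of AP are not analyzed. The leading term of the drift is computed only for $d\ge3$, and exact recovery is not treated for $d=1$. Finally, the tables have up to $(2\nu+3)^{dK}$ entries, so Algorithm 1 is an asymptotic construction, and no experimental claim is made. Reducing this size is the natural next step.

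## APPENDIX

## A. A SINGLE CLUSTERING STEP

Let $(Y,w)$ be the output of AP on $n$ items. The symbol $\|\cdot\|_q$ denotes the $L^q$ norm, and constants $C$ may depend on $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$. Exemplars are bounded by $\max_i|X_i|$, whose moments grow at most polynomially. Such complements are therefore negligible in every expectation below.

Fix a small $\delta_0>0$ and let $\mathcal B=\{|c-\mu|\le\delta_0\}$. For $c\in\mathcal B$ we may assume that:

- $W$ and the $p_k(\cdot)$ are smooth, and $W(c)-W(\mu)$ is comparable to $|c-\mu|^2$;
- $p_k(c)\ge\frac23p_k$;
- $B(\mu_k,\delta_0)\subset V_k(c)$, with $f>0$ on this closed ball.

Put $G_n(c)=(P_n-P)g(\cdot,c)$, and
$$D_n(\delta)=\sup_{|c-\mu|\le\delta}|G_n(c)-G_n(\mu)|,\qquad S_n=|G_n(\mu)|+D_n(\delta_0).$$
For $c,c'$ within $\delta\le\delta_0$ of $\mu$, integration along the segment gives
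$$\big|(W_n-W)(c)-(W_n-W)(c')-G_n(\mu)\cdot(c-c')\big|\le D_n(\delta)\,|c-c'|.\tag{3}$$
Together with the quadratic growth of $W$, this implies, for $c,c'\in\mathcal B$ and $L\ge0$,
$$W_n(c)\le W_n(c')+L|c-c'|\quad\Longrightarrow\quad|c-\mu|\le C\big(|c'-\mu|+S_n+L\big).\tag{4}$$

Two elementary facts are needed. First, let $\xi^1,\dots,\xi^n$ be i.i.d., with all moments bounded and a density bounded below on a fixed ball around $0$. Then
$$\big\|\min_i|\xi^i|\big\|_q\le Cn^{-1/d}.\tag{5}$$
Indeed, the tail at $t$ is at most $e^{-nt^d/C}$ up to the radius of the ball, and Cauchy–Schwarz with $\min_i|\xi^i|\le|\xi^1|$ handles the rest.

Second,
$$\sqrt f\text{ has a weak gradient in }L^2(\mathbb R^d).\tag{6}$$
To see this, let $\Lambda(x)=\sup_{|y-x|\le1}(f(y)+\|\nabla^2f(y)\|)$, which is integrable. For a unit vector $e$ and $|t|\le1$, we have $0\le f+t\,\partial_ef+\Lambda t^2/2$. Taking $t=\pm\sqrt{f/\Lambda}$ gives $|\nabla f|^2\le3\Lambda f$, which proves (6).

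**LEMMA A.1.** *For $1/n\le\delta\le\delta_0$ and every $q$,*
$$\|D_n(\delta)\|_2\le C\sqrt{\delta/n},\qquad\|S_n\|_q+\|w_k-p_k(Y)\|_q\le Cn^{-1/2},\qquad\|Y-\mu\|_q\le Ca_n .$$
*These bounds hold uniformly if one item is frozen in some $B(\mu_k,\delta_0)$. Also, $W_n(\mu)-\min W_n=O_P(1/n)$.*

PROOF. For a measurable VC-subgraph class with envelope $E$, the $L^q$ norm of $\sup_\phi|(P_n-P)\phi|$ is at most $Cn^{-1/2}\|E\|_{\max(2,q)}$, where $C$ depends only on $q$ and the VC index [10, Theorems 2.6.7 and 2.14.1].

This applies to the indicators of Voronoi cells, and to the coordinates of $g(\cdot,c)-g(\cdot,\mu)$. For $|c-\mu|\le\delta$, the latter have the envelope
$$E_\delta(x)=2\delta+C(1+|x|)\,\mathbf 1\{x\text{ is within }C\delta(1+|x|)\text{ of a bisector of }\mu\}.$$
By (H1), $E_\delta$ has all moments, and $PE_\delta+PE_\delta^2\le C\delta$. This proves the bounds on $D_n$, $S_n$ and $w$.

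Localization follows the consistency argument of [6]. As $\lambda\to\infty$, the continuous functions $P(\ell(\cdot,c)\wedge\lambda)$ increase to $W$ on the compact space $(\mathbb R^d\cup\{\infty\})^K$. By (H2) and compactness, for some $\lambda,\eta>0$ they exceed $W(\mu)+3\eta$ outside the relabeled copies of $\mathcal B$. The truncated losses form a bounded VC-subgraph class. So w.o.p. $W_n>W(\mu)+2\eta$ outside these copies.

Let $c^\circ_k$ be the item nearest to $\mu_k$. By (5), $\|c^\circ-\mu\|_q\le Cn^{-1/d}$, and w.o.p. $W_n(c^\circ)<W(\mu)+\eta$. Thus w.o.p. both $Y$ and an unconstrained minimizer of $W_n$ lie in $\mathcal B$. Applying (4) with $c'=c^\circ$ bounds $Y-\mu$. Applying it with $c'=\mu$, and then (3), gives $W_n(\mu)-\min W_n\le CS_n^2$.

Freezing $X_1$ changes each empirical supremum by $O((1+|X_1|)/n)$, and $c^\circ$ can be chosen among the other items. ∎

**LEMMA A.2.** *For each $n$, let $(\zeta^i,\xi^i_1,\dots,\xi^i_K)_{i\le n}$ be i.i.d. Assume that:*

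- *$\zeta$ is centered, with bounded fourth moment and covariance tending to $\Sigma$;*
- *the density of $\xi_k$ at $y_n$ tends to $\rho_k$ whenever $y_n\to0$;*
- *$\mathbb P(|\xi_k|,|\xi_l|\le Rn^{-1/d})=o(1/n)$ for all $R$ and $k\ne l$.*

*Then $n^{-1/2}\sum_i\zeta^i$ and the sets $\{n^{1/d}\xi^i_k\}_i$ converge jointly to $\mathcal N(0,\Sigma)$ and to Poisson processes of intensities $\rho_k$, all independent.*

PROOF. Take continuous, compactly supported $\phi_k\ge0$. Set $A=e^{\mathrm it\cdot\zeta/\sqrt n}-1$ and $B=e^{-\sum_k\phi_k(n^{1/d}\xi_k)}-1$. Then
$$n\,\mathbb EA\to-\tfrac12t^T\Sigma t,\qquad n\,\mathbb EB\to-\sum_k\rho_k\int(1-e^{-\phi_k}).$$
Hölder's inequality gives $\mathbb E|AB|\le Cn^{-1/2}n^{-3/4}$. So the joint transform $(\mathbb E(1+A)(1+B))^n$ has the required product limit. ∎

**LEMMA A.3.** *We have $(Y-\mu)/a_n\Rightarrow U$. If $d\ge2$, the following also hold.*

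*(a) The gap between the two smallest values of $W_n$ on tuples of items in $\mathcal B$, divided by $a_n^2$, has an almost surely positive limit in law.*

*(b) If $X_1$ is frozen at $\mu_k+a_ny_n$ with $y_n\to y$, then $\mathbb P(Y_k=X_1)\to\theta_k(y)>0$. Deleting $o(n)$ prescribed other items changes this event with probability $o(1)$.*

*(c) If $d\ge3$, then with probability tending to one $Y$ minimizes $Q(c-\mu)$ over tuples of items.*

PROOF. Let $Z_n=-H^{-1}G_n(\mu)/a_n$. By (3) and Lemma A.1, uniformly for bounded $u$,
$$a_n^{-2}\big(W_n(\mu+a_nu)-W_n(\mu)\big)=Q(u-Z_n)-Q(Z_n)+o_P(1).$$
Here $Z_n\Rightarrow Z$ for $d\le2$, and $Z_n\to0$ for $d\ge3$. For $d=1$, the spacings between items near each $\mu_k$ are $O_P(\log n/n)=o_P(a_n)$. Hence $(Y-\mu)/a_n=Z_n+o_P(1)$.

For $d\ge2$, apply Lemma A.2 with $\zeta=g(X,\mu)$ and $\xi_k=X-\mu_k$. The two best tuples are tight after rescaling, by (4) with comparison tuples made of nearest and second nearest items.

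The limit problem has finitely many tuples below any level. It almost surely has no ties, even after $y$ is inserted, because the difference between two values is a nonconstant quadratic in one Poisson point. The continuous mapping theorem now gives the limit law, (a), (c), and the limit in (b).

Deleting $o(n)$ items changes $Z_n$ by $o_P(1)$. With probability tending to one, it also leaves the points in any bounded rescaled window intact. The positive gap then keeps the minimizer unchanged.

Finally, $y$ is selected if $|Z|\le1$, every $\Pi_l$ with $l\ne k$ meets the unit ball, and $\Pi_k$ misses a sufficiently large ball. Thus $\theta_k(y)>0$. ∎

## B. PROOF OF PROPOSITION 2.1

**Decoupling.** W.o.p. every leaf has $Y\in\mathcal B$ and all $w_k\ge p_k/2$. The inputs of a parent then form $K$ groups, each of diameter at most $2\delta_0$ and weight at least $p_k/2$. Choosing one point per group costs at most $4\delta_0^2$. Missing a group costs at least
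$$\tfrac12\min_kp_k\,\Big(\min_{k\ne l}|\mu_k-\mu_l|-2\delta_0\Big)^2,$$
which is larger for small $\delta_0$. By induction, w.o.p. every inner node selects in each group the point nearest to the weighted mean, and averages the weights.

**Induction hypothesis.** Put $U^{(1)}=U$ and $m^{(0)}=\mu$. For $d\ge3$, put $\rho^{(j)}_k=\theta_kf_k$ for all $j$. With $n=M^j$ and $\xi=(Y^{(j)}-m^{(j)})/a_n$, we prove:

1. $\xi\Rightarrow U^{(j)}$ with all moments bounded, $w^{(j)}_k\to p_k$ in probability, and $m^{(j)}-m^{(j-1)}=o(a_n)$.
2. If $d\ge2$ and $x=m^{(j)}_k+o(a_n)$, then $\sigma_j(x):=\mathbb P(Y^{(j)}_k=X_1\mid X_1=x)\to\rho^{(j)}_k/f_k$.

For $j=1$, both follow from Lemmas A.1 and A.3, since $U$ is symmetric and hence centered. Assume them at level $j$.

**Local behavior of the density.** Let $d\ge2$, so that $na_n^d=1$. The $n$ items below a node play symmetric roles. Hence $\xi_k$ has density $f(x)\sigma_j(x)$ at $y$, where $x=m_k^{(j)}+a_ny$. By hypothesis 2, this tends to $\rho^{(j)}_k>0$ along every sequence $y\to0$. In particular, it is eventually bounded below on a fixed ball.

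Two different exemplars are two different items, so $(\xi_k,\xi_l)$ has density at most $\|f\|_\infty^2$. The probability that both lie within $RM^{-1/d}$ of $0$ is therefore $O(M^{-2})$.

Let $d=1$. The procedure commutes with translations, since the labels follow the order on the line. Shifting $\xi_k$ by $t$ thus amounts to shifting all $n$ items by $t/\sqrt n$. Squared Hellinger distance is subadditive on products and does not increase under measurable maps. By (6), the density $\varphi$ of $\xi_k$ therefore satisfies
$$\int\Big(\sqrt{\varphi(y+t)}-\sqrt{\varphi(y)}\Big)^2dy\le Ct^2 .$$
So the functions $\sqrt\varphi$ are uniformly bounded and uniformly $\frac12$-Hölder. By Arzelà–Ascoli and hypothesis 1, $\varphi$ converges locally uniformly to the positive density of $Z_k$.

**The next level.** Let $(\xi^i,w^i)_{i\le M}$ describe the children of a node of level $j+1$, and let $\bar\xi_k=\sum_iw_k^i\xi_k^i/\sum_iw_k^i$. The vector $\zeta=(w_k\xi_k/p_k)_k$ is exactly centered, by the definition of $m^{(j)}$. Its covariance tends to $\operatorname{Cov}U^{(j)}$. Hence
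$$\sqrt M\,\bar\xi=M^{-1/2}\sum_i\zeta^i+o_P(1)\Rightarrow Z'\sim\mathcal N(0,\operatorname{Cov}U^{(j)}).$$
Let $\tilde\xi_k$ be the point $\xi^i_k$ nearest to $\bar\xi_k$. W.o.p.,
$$(Y^{(j+1)}-m^{(j)})/a_{nM}=\tilde\xi/a_M,\qquad|\tilde\xi_k|\le2|\bar\xi_k|+\min_i|\xi^i_k|.$$
The weights are w.o.p. bounded below, so Rosenthal's inequality and (5) bound all moments of $(Y^{(j+1)}-m^{(j)})/a_{nM}$. Its limit depends on the dimension.

- For $d=1$, the spacings near $0$ are $O_P(\log M/M)$, so the limit is $Z'$.
- For $d=2$, Lemma A.2 gives the point nearest to $Z'_k$ in a Poisson process of intensity $\rho=\rho^{(j)}_k$. By stationarity, the $K$ offsets from $Z'$ are independent of each other and of $Z'$. Each has density $\rho e^{-\pi\rho|y|^2}$, which is $\mathcal N(0,I_2/(2\pi\rho))$.
- For $d\ge3$, we have $\bar\xi/a_M\to0$, and Lemma A.2 gives the Poisson points nearest to the origin.

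In each case the limit is the centered vector $U^{(j+1)}$. The averaged weights are bounded and tend to $p_k$, so $m^{(j+1)}-m^{(j)}=o(a_{nM})$. This proves statement 1.

**Survival.** Let $d\ge2$, and freeze $X_1$ at $x=m^{(j+1)}_k+o(a_{nM})=m^{(j)}_k+o(a_{nM})$. Decoupling still holds w.o.p., by Lemma A.1. The first child returns $x$ with probability $\sigma_j(x)$. In that case $\xi_k^1=o(a_M)$, and its effect on $\bar\xi_k/a_M$ is $o_P(1)$.

The other children are independent of the first. Applying Lemma A.2 to them shows that $x$ is selected again with limiting probability $1$ if $d\ge3$. If $d=2$, it is selected when the disc with center $Z'_k$ and radius $|Z'_k|$ contains no Poisson point. This has probability
$$\mathbb E\,e^{-\pi\rho^{(j)}_k|Z'_k|^2}=\det\big(I_2+2\pi\rho_k^{(j)}\Sigma^{(j)}_{kk}\big)^{-1/2}=\rho^{(j+1)}_k/\rho^{(j)}_k .$$
This proves statement 2. Summing the increments $m^{(j)}-m^{(j-1)}$ for $2\le j\le h$ completes the proof. ∎

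## C. PROOF OF PROPOSITION 2.3

By Proposition 2.1 it suffices to treat one leaf. Write $n=M$, $a=n^{-1/d}$ and $u=Y-\mu$. Since $d\ge3$,
$$an^{-1/2}=o(a^2),\qquad\sqrt{a/n}\le a^2 .$$

**Step 1: an exact identity.** The idea, in the spirit of Stein's method [5], is to move the data without changing their law. Fix $k$ and orthogonal unit vectors $e,e'$. Let $\chi$ be smooth, supported inside $B(\mu_k,\delta_0)$, and equal to $f_k\,x\cdot e'$ near $\mu_k$. Define
$$v=\big((\partial_{e'}\chi)\,e-(\partial_e\chi)\,e'\big)/f ,$$
extended by zero outside that ball. Since $\operatorname{div}(fv)=0$, the flow of $v$ preserves $P$. Integration by parts gives $Pv=0$ and $P[(X-\mu_k)\cdot v]=0$. Near $\mu_k$ we have $v=f_ke/f$, so
$$v(Y_k)=(1-\gamma_k\cdot u_k)\,e+O(|u|^2).$$

Move every item along the flow for time $t$. Let $L(t)$ be the distortion obtained by keeping the exemplar indices and the assignments that were optimal at time $0$. It is at least the optimal distortion at time $t$, whose expectation does not depend on $t$. Hence $\mathbb EL(t)\ge\mathbb EL(0)$ for both signs of $t$, and dominated convergence gives $\mathbb EL'(0)=0$.

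When $Y\in\mathcal B$, only items of cell $k$ move, and
$$L'(0)=v(Y_k)\cdot\big(\nabla W(Y)+G_n(Y)\big)_k+2P_n[(X-\mu_k)\cdot v]-2u_k\cdot P_nv .$$
The second term has mean zero, and the third has mean $O(an^{-1/2})$. Expand $\nabla W(Y)=Hu+\frac12T[u,u]+O(|u|^3)$, and use $|G_n(Y)|\le S_n$. As $e$ is arbitrary,
$$(H\,\mathbb Eu)_k=\mathbb E\Big[(\gamma_k\cdot u_k)(Hu)_k-\tfrac12T[u,u]_k\Big]-\mathbb E\,G_n(Y)_k+o(a^2).\tag{7}$$

**Step 2: $\mathbb E\,G_n(Y)=o(a^2)$.** Since $\mathbb EG_n(\mu)=0$, it suffices to consider $\Delta(c)=G_n(c)-G_n(\mu)$.

Let $B_l=B(\mu_l,\delta_0/\sqrt K)$, and let $B_0$ be the complement of their union, which has positive mass. Let $Y^\circ$ minimize $Q(c-\mu)$ over the tuples in which each $c_l$ is an item of $B_l$. If there is no such tuple, set $Y^\circ=\mu$. Then $Y^\circ\in\mathcal B$ and $\|Y^\circ-\mu\|_q\le Ca$ by (5). By Lemma A.3(c), the event $\mathcal A=\{Y\ne Y^\circ\}$ has probability $o(1)$.

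Let $c$ be either $Y$ or $Y^\circ$. Split $\mathcal B$ into the ball $|c-\mu|\le a$ and the shells $2^{i-1}a<|c-\mu|\le2^ia$. The $i$-th piece has probability at most $C2^{-4i}$. Cauchy–Schwarz and Lemma A.1 give
$$\mathbb E\big[|\Delta(c)|;\,\mathcal A,\ c\in\mathcal B\big]\le C\sum_{i\ge0}\sqrt{2^ia/n}\;2^{-i}\,\mathbb P(\mathcal A)^{1/4}=o(a^2).$$
So $\mathbb E\Delta(Y)=\mathbb E\Delta(Y^\circ)+o(a^2)$.

Now condition on the indices and positions of the items outside $B_0$. This fixes $Y^\circ$ and the function $\phi=g(\cdot,Y^\circ)-g(\cdot,\mu)$, which is constant on each $B_l$ with $l\ge1$. The other items are i.i.d. with law $P(\cdot\mid B_0)$. The conditional mean of $\Delta(Y^\circ)$ is therefore
$$\sum_{l=0}^K(P_n-P)(B_l)\;P(\phi\mid B_l).$$
Since $PE_\delta\le C\delta$, each $|P(\phi\mid B_l)|$ is at most $C|Y^\circ-\mu|$. Hence $\mathbb E\Delta(Y^\circ)=O(an^{-1/2})=o(a^2)$.

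**Step 3: the weights.** The vector $u/a$ converges to $U$ with all moments. So (7) and Step 2 give $\mathbb Eu=a^2(b+o(1))$. By Lemma A.1,
$$w_k=p_k+\nabla p_k(\mu)\cdot u+\eta_k,\qquad\|\eta_k\|_2=O(a^2+n^{-1/2}).$$
Substituting in $m_k^{(1)}-\mu_k=\mathbb E[w_ku_k]/\mathbb Ew_k$ gives $a^2(\beta_k+o(1))$, as claimed.

**Step 4: nonvanishing.** The traces of the matrices $\Xi_k=\mathbb E[(HU)_kU_k^T]$ sum to $2\,\mathbb EQ(U)>0$. Choose $k$ and $e$ with $\Xi_ke\ne0$. Take a smooth $\psi$, supported inside $B(\mu_k,\delta_0)$, with
$$\int\psi=0,\qquad\int x\,\psi(x)\,dx=0,\qquad\psi(\mu_k)=0,\qquad\nabla\psi(\mu_k)=e .$$
Since $|\psi|\le Cf$, the function $f+t\psi$ is a density for small $t$. Its distortion differs from $W$ by a factor $1+O(t)$, uniformly in $c$. On $\mathcal B$ it differs from $W$ by a constant, and the cell masses are unchanged. Thus (H1)–(H3) persist, with the same $\mu$, $H$, $T$, $f_l$ and $U$.

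In (1), only $\gamma_k$ changes. So $\beta$ moves by $tH^{-1}(0,\dots,\Xi_ke/f_k,\dots,0)$, and it vanishes for at most one small value of $t$. ∎
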